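\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\oS}{\overline{S}}
\newcommand{\uS}{\underline{S}}

\begin{document}
\title{Bell Correlations and Chain Rules\\ in the Quantum Information Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical information spectrum methods rest on the fact that all the information densities of a source have a joint distribution. We show that quantum sources of unrestricted finite dimension have no such joint spectrum. Their limiting spectra are described instead by observables, one for each subsystem, which commute for nested subsystems. Up to additive constants, every finite-dimensional family of this kind occurs for the conditional mutual informations between a quantum system and classical variables with large alphabets. For one family of conditional entropies, the attainable spectra are exactly the limits of distributions of outcome differences in bipartite Bell experiments.

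We then determine all the chain rules for the spectral conditional entropy rates of three systems with quantum side information of unrestricted dimension. They are generated by the conditional forms of the three-term rules of Bowen and Datta. In particular a six-term classical rule is false, already for classical registers of $O(n)$ bits and side information of $O(n^2)$ qubits. For five systems there is a further valid rule. Whether a joint spectrum exists when every system has $O(n)$ qubits is left open.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{or} a memoryless source, coding rates are entropies, and they are tied together by identities such as $S(AB)=S(A|B)+S(B)$. For a general source each entropy is replaced by a distribution, its information spectrum, whose edges are the spectral rates $\uS$ and $\oS$ \cite{verdu94,han}. Classically these distributions all come from one random vector, so that a union bound turns each identity into a set of inequalities. An example is
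\begin{equation}
\oS(B|AE)+\uS(A|CE)+\uS(C|BE)\leq \oS(C|AE)+\oS(B|CE)+\oS(A|BE).
\label{eqn:hexagon}
\end{equation}

The quantum spectral rates were developed by Hayashi and Nagaoka \cite{hayashi03,nagaoka07}. Bowen and Datta \cite{bowen06} examined which entropic relations extend to them, and proved six chain rules with three terms each, from which they deduced strong subadditivity. The rates are limits of smooth entropies \cite{datta09}, for which Vitanov \textit{et al.} \cite{vitanov13} proved the three-term rules with an extra conditioning system. Each of these rules involves only nested subsystems. For overlapping subsystems, Collins \cite{collins26} has recently disproved simultaneous typicality. His example is memoryless, so its limiting spectra are point masses, and it does not decide whether a joint spectrum exists.

Here we show that there is in general no joint spectrum, and describe what replaces it. All systems are finite-dimensional for each $n$, with no bound on the dimensions unless one is stated.
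\begin{enumerate}
\item The limiting spectra of a source are distributions of differences of \emph{entropy observables}, which commute for nested subsystems (Theorem \ref{thm:obs}).
\item Up to additive constants, every finite-dimensional family of such observables occurs for the conditional mutual informations of $O(n)$ qubits with classical variables of unrestricted size (Theorem \ref{thm:universal}).
\item For a family of $kl$ conditional entropies, the attainable spectra are exactly the limits of those of Bell experiments with $k$ and $l$ settings (Theorem \ref{thm:bell}). It is undecidable whether they can have prescribed supports.
\item For three systems and unrestricted quantum side information, the three-term rules generate every chain rule (Theorem \ref{thm:complete}). Inequality (\ref{eqn:hexagon}) is false, even if $A,B,C$ are classical strings of length $O(n)$ and $E$ has $O(n^2)$ qubits. For five systems the three-term rules are no longer complete.
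\end{enumerate}
All of our examples contain a system of more than $O(n)$ bits or qubits. The definitions of the conditional rates allow this, and the rates in question are finite. We have not been able to decide whether it is necessary.

Several ideas are borrowed. The approximate linearity of entropy is familiar in holography \cite{almheiri17,harlow17}, and is related to the quasi-linear maps of Kalton and Peck \cite{kalton79}. The construction in Section \ref{sec:side} hides a state among decoys, as in port-based teleportation \cite{ishizaka08}, and reveals its position in the manner of conditional disclosure of secrets \cite{gertner00}. The violations of (\ref{eqn:hexagon}) use forms of Hardy's paradox \cite{hardy93}.

\section{Preliminaries}

\subsection{Spectral Distributions}

For a self-adjoint matrix $A$, we write $\Tr A_+=\Tr[\{A\geq0\}A]$ for the sum of its positive eigenvalues. This is the maximum of $\Tr[TA]$ over projections $T$. Logarithms are natural, and $\subset$ denotes strict inclusion. An imaginary power of a positive operator is taken to be the identity on the kernel, and so is unitary.

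Let $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ be a state, and let $\omega=\sum_j\eta_j|e'_j\rangle\langle e'_j|\geq 0$ have support containing that of $\rho$. Following Nussbaum and Szko{\l}a \cite{nussbaum09}, let $Z=Z(\rho,\omega)$ be the random variable equal to $\log(\eta_j/\lambda_i)$ with probability $\lambda_i|\langle e_i|e'_j\rangle|^2$. For any purification $\psi$ of $\rho$,
\begin{equation}
\Ex\, e^{itZ}=\Tr\big[\omega^{it}\rho^{-it}\rho\big]=\langle \omega^{-it}\psi,\rho^{-it}\psi\rangle .
\label{eqn:char}
\end{equation}

To \emph{share} an element of a finite abelian group among some classical registers means to give them uniformly random elements with that sum. A proper subset of the shares is uniform and independent of the shared element and of all other data.

\subsection{Two Dimension-Free Lemmas}

The first lemma is known. Its two halves are the arguments of \cite{nussbaum09} and of Li \cite{li14}.

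\begin{lemma}
\label{lem:spectrum}
For all real $t$ and all $\delta>0$,
\begin{equation}
\Pr[Z\leq t-\delta]-e^{-\delta}\leq \Tr(\rho-e^{-t}\omega)_+\leq \Pr[Z\leq t+\delta]+e^{-\delta}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
After rescaling $\omega$ we may take $t=0$. Since $\lambda|u|^2+\eta|v|^2\geq\frac{\lambda\eta}{\lambda+\eta}|u+v|^2$, every projection $T$ satisfies
\begin{equation*}
\Tr[T(\rho-\omega)]=1-\sum_{i,j}\Big(\lambda_i|\langle e_i|I-T|e'_j\rangle|^2+\eta_j|\langle e_i|T|e'_j\rangle|^2\Big)\leq \Ex\,\frac{1}{1+e^{Z}} ,
\end{equation*}
which gives the upper bound.

For the lower bound, put the $\lambda_i$ in increasing order, let $Q_i=\{\omega\leq e^{-\delta}\lambda_i\}$, and let $T$ project onto the span of the vectors $Q_ie_i$. Then $\|Te_i\|\geq\|Q_ie_i\|$, so $\Tr[T\rho]\geq\Pr[Z\leq-\delta]$. The $Q_i$ increase with $i$, so the $i$th step of the Gram--Schmidt process gives either zero or a unit vector in the range of $Q_i$. Hence $\Tr[T\omega]\leq\sum_ie^{-\delta}\lambda_i=e^{-\delta}$.
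\end{IEEEproof}

The second lemma allows a marginal to be replaced by any operator of bounded trace that dominates it.

\begin{lemma}
\label{lem:dominate}
Let $\psi$ be a bipartite vector, not necessarily normalized, with marginal $\rho$ on a finite-dimensional factor. If $\rho\leq\sigma$, then for all real $t$
\begin{equation}
\|\rho^{-it}\psi-\sigma^{-it}\psi\|\leq|t|\sqrt{\Tr\,\sigma}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By scaling we may assume $\|\psi\|=1$. Let $Z=Z(\rho,\sigma)$. By (\ref{eqn:char}) the square of the left hand side is $\Ex|1-e^{itZ}|^2\leq t^2\,\Ex Z^2$, and $Z^2\leq e^Z+e^{-Z}-2$. Now $\Ex\,e^Z\leq\Tr\,\sigma$. Also $\Ex\,e^{-Z}=\Tr[\rho^2\sigma^{-1}]\leq1$, because $\rho^{1/2}\sigma^{-1}\rho^{1/2}\leq I$.
\end{IEEEproof}

\section{Entropy Observables}

\subsection{Spectra of a Source}

A \emph{source} is a sequence of states $\rho_n$ on finite-dimensional systems $A_1\cdots A_mE$. For $X\subseteq[m]=\{1,\dots,m\}$ let $A_X$ consist of the $A_i$ with $i\in X$, and let $\rho_n^X$ be the marginal on $A_XE$. The system $E$ is thus included in every marginal. It may be trivial.

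\begin{definition}
For $X\subset Y$, the \emph{conditional entropy spectrum} of $A_{Y\setminus X}$ given $A_XE$ is the distribution function
\begin{equation}
F_n^{XY}(\gamma)=\Tr\big(\rho_n^Y-e^{-n\gamma}I\otimes\rho_n^X\big)_+ .
\end{equation}
The spectral conditional entropy rates are
\begin{equation*}
\oS(A_{Y\setminus X}|A_XE)=\inf\{\gamma:F_n^{XY}(\gamma)\to1\},\qquad
\uS(A_{Y\setminus X}|A_XE)=\sup\{\gamma:F_n^{XY}(\gamma)\to0\}.
\end{equation*}
If $F_n^{XY}$ converges weakly to a probability measure $\mu_{XY}$ on $\mathbb{R}$, we call $\mu_{XY}$ a \emph{limiting spectrum}.
\end{definition}

These are the rates of \cite{bowen06}. When $\mu_{XY}$ exists, they are the ends of its support. By Lemma \ref{lem:spectrum} with $\delta=\sqrt n$, the rates and the limits are unchanged if $F_n^{XY}$ is replaced by the law of $\frac1nZ(\rho_n^Y,I\otimes\rho_n^X)$. For a classical source this variable is the usual conditional information density. By (\ref{eqn:char}) and L\'evy's continuity theorem, $\mu_{XY}$ is the limiting spectrum if and only if, for purifications $\psi_n$ of $\rho_n$ and all real $s$,
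\begin{equation}
\big\langle(\rho_n^X)^{-is/n}\psi_n,\,(\rho_n^Y)^{-is/n}\psi_n\big\rangle\longrightarrow\int e^{is\gamma}\,d\mu_{XY}(\gamma).
\label{eqn:criterion}
\end{equation}

\begin{definition}
Suppose that the $A_i$ are classical, with distribution $p_n(x)$, and let $\rho_{n,x_X}$ be the state of $E$ given $A_X=x_X$. For $X\subset Y$ the \emph{conditional mutual information spectrum} of $E$ and $A_{Y\setminus X}$ given $A_X$ is the distribution function
\begin{equation}
1-\Tr\big(\rho_n^Y-e^{n\gamma}\omega_n^{XY}\big)_+,\qquad
\omega_n^{XY}=\sum_{x_Y}p_n(x_Y)|x_Y\rangle\langle x_Y|\otimes\rho_{n,x_X}.
\end{equation}
\end{definition}

In the same way, this has the limit $\nu_{XY}$ if and only if, for all real $s$,
\begin{equation}
\sum_{x_Y}p_n(x_Y)\Tr\big[\rho_{n,x_X}^{is/n}\,\rho_{n,x_Y}^{-is/n}\,\rho_{n,x_Y}\big]\longrightarrow\int e^{-is\gamma}\,d\nu_{XY}(\gamma).
\label{eqn:criterion2}
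\end{equation}

\subsection{Existence of the Observables}

\begin{definition}
A \emph{model} consists of a Hilbert space $\cK$, a unit vector $\phi\in\cK$, and self-adjoint operators $h_X$ for $X\subseteq[m]$, such that the spectral projections of $h_X$ and $h_Y$ commute whenever $X\subset Y$. Its \emph{spectra} are the distributions of $h_Y-h_X$ in the state $\phi$, for $X\subset Y$.
\end{definition}

A joint spectrum in the classical sense is a model in which all the $h_X$ commute.

\begin{theorem}
\label{thm:obs}
If all the conditional entropy spectra of a source have limits, possibly along a common subsequence, then these limits are the spectra of a model. The same holds for the conditional mutual information spectra when the $A_i$ are classical.
\end{theorem}
\begin{IEEEproof}
Purify $\rho_n$ to $\psi_n$ with a system $R$, and fix a free ultrafilter on the subsequence. Let $\cK$ be the Hilbert space of bounded sequences $\chi=(\chi_n)$ of vectors of $A_1\cdots A_mER$, modulo null sequences, with inner product the limit of $\langle\chi_n,\chi'_n\rangle$ along the ultrafilter. Put $\phi=(\psi_n)$. Writing $\chi_n^X$ for the marginal of $\chi_n$ on $A_XE$, define
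\begin{equation}
U_X(s)\chi=\big((\chi_n^X)^{-is/n}\chi_n\big).
\end{equation}

This formula is not linear for finite $n$. However, take any finite set of bounded sequences, and let $\sigma_n$ be the sum of their marginals on $A_XE$. Its trace is bounded. By Lemma \ref{lem:dominate}, $U_X(s)$ agrees on all of these sequences, up to null sequences, with the single sequence of unitaries $(\sigma_n^{-is/n})$. Hence $U_X(s)$ is well defined on $\cK$, linear and isometric. It leaves $\chi_n^X$ unchanged, so $U_X(s)U_X(t)=U_X(s+t)$, and $U_X$ is a unitary group.

By its definition $U_Y(t)$ commutes with every sequence of unitaries acting on $A_YE$, and with every sequence acting on $R$. Let $X\subseteq Y$ and $\chi\in\cK$. Choose a sequence $V$ of unitaries on $A_XE$ that agrees with $U_X(s)$ on both $\chi$ and $U_Y(t)\chi$. Then
\begin{equation*}
U_X(s)U_Y(t)\chi=VU_Y(t)\chi=U_Y(t)V\chi=U_Y(t)U_X(s)\chi .
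\end{equation*}
So the unitary groups $W_X(s)=U_X(s)U_\emptyset(-s)$ commute for nested sets, and by (\ref{eqn:criterion})
\begin{equation}
\langle W_X(s)\phi,W_Y(s)\phi\rangle=\int e^{is\gamma}\,d\mu_{XY}(\gamma).
\label{eqn:W}
\end{equation}

Let $\cK_X$ be the closed invariant subspace of vectors on which $W_X(s)$ is continuous in $s$. It contains $\phi$, by (\ref{eqn:W}) for the pair $\emptyset\subset X$. Let $h_X$ be the generator given by Stone's theorem on $\cK_X$, and zero on $\cK_X^\perp$. Every unitary commuting with the group $W_X$ commutes with $h_X$. The spectral projections of $h_X$ therefore lie in the von Neumann algebra generated by $W_X$, and the $h_X$ form a model. As $e^{ish_X}\phi=W_X(s)\phi$, equation (\ref{eqn:W}) identifies its spectra.

For the second statement, choose $\psi_n$ so that $R$ contains a copy of the classical value $x$. Multiply $W_X(s)$ by the sequence of diagonal unitaries $p_n(x_X)^{is/n}$ acting on that copy. These factors commute with each other and with every $U_Y$. The left hand side of (\ref{eqn:W}) now becomes the limit in (\ref{eqn:criterion2}). The same argument applies, and we finish by changing the signs of all the $h_X$.
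\end{IEEEproof}

\subsection{A Converse}

The next theorem shows that no other commutation relations are forced. Its order hypothesis can always be met by adding a large multiple of $|X|$ to $h_X$.

\begin{theorem}
\label{thm:universal}
Take a finite-dimensional model with $h_X\leq h_Y$ whenever $X\subset Y$. Its spectra are the limiting conditional mutual information spectra of a source in which $E$ has $O(n)$ qubits and the $A_i$ are classical, with finite alphabets of unrestricted size.
\end{theorem}
\begin{IEEEproof}
Choose $c$ so that $g_X=c-h_X\geq0$ for all $X$. Let $P_X^a$ be the eigenprojection of $g_X$ for the eigenvalue $a$, and let $N_a=\lceil e^{na}\rceil$. The system $E$ has the Hilbert space
\begin{equation*}
\cK\oplus\bigoplus_{Y\subseteq[m]}\bigoplus_a\big(P_Y^a\cK\otimes\mathbb{C}^{N_a}\big),
\end{equation*}
whose dimension $D$ is $e^{O(n)}$. Let the projection $Q_X^a$ act as $P_X^a$ on $\cK$, as $P_X^a\otimes I$ on the summands with $Y\supseteq X$, and as zero on the others. This makes sense because $P_X^a$ and $P_Y^{a'}$ commute for $Y\supseteq X$. Their product vanishes unless $a'\leq a$, so $\Tr\,Q_X^a\leq(2^m+1)N_a\Tr P_X^a$. Hence
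\begin{equation*}
\sigma_X=\sum_aN_a^{-1}Q_X^a+I/D
\end{equation*}
has trace bounded in $n$. On $P_X^a\cK\subseteq\cK$ it acts as a scalar within a factor $2$ of $e^{-na}$.

Let $U$ be Haar distributed on the group of unitaries that commute with all the $Q_\emptyset^a$, and prepare $E$ in the state $U\phi$. The strictly positive operator $U\sigma_XU^\dagger$ ranges over a compact set. Divide this set into finitely many Borel cells, each so small that any two of its members satisfy $\sigma\leq2\sigma'$. For $X=\emptyset$ there is one cell. For $X\neq\emptyset$, number the cells and share the number of the cell containing $U\sigma_XU^\dagger$ among the $A_i$ with $i\in X$. Then $A_Y$ consists of the cell numbers for all $X\subseteq Y$, together with independent noise.

Fix $Y$. For each $a$, permute at random the subspace $P_Y^a\cK\subseteq\cK$ and its $N_a$ copies in the summand $(Y,a)$, and call the resulting unitary $V$. It commutes with every $Q_X^{a'}$ with $X\subseteq Y$. So $UV$ has the same law as $U$, and gives the same cell numbers for these $X$. Since $|\phi\rangle\langle\phi|\leq\sum_aP_Y^a$, the average of $V|\phi\rangle\langle\phi|V^\dagger$ is at most $\sigma_Y$. Therefore
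\begin{equation*}
\rho_{n,x_Y}\leq\Ex\big[U\sigma_YU^\dagger\,\big|\,x_Y\big]\leq2\sigma',
\end{equation*}
where $\sigma'$ is any fixed member of the cell for $Y$ specified by $x_Y$.

Apply Lemma \ref{lem:dominate} conditionally on $x_Y$, with the random vector $U\phi$ as the purification. By operator monotonicity $\|\log(2\sigma')-\log(U\sigma_YU^\dagger)\|\leq\log4$, so the powers $-is/n$ of these two operators differ by $O(1/n)$. We obtain
\begin{equation*}
\Ex\,\big\|\rho_{n,x_Y}^{-is/n}U\phi-Ue^{isg_Y}\phi\big\|^2=O(n^{-2}).
\end{equation*}
The left hand side of (\ref{eqn:criterion2}) equals $\Ex\langle\rho_{n,x_X}^{-is/n}U\phi,\rho_{n,x_Y}^{-is/n}U\phi\rangle$. It thus tends to $\langle\phi,e^{-is(h_Y-h_X)}\phi\rangle$, as required.
\end{IEEEproof}

\section{Spectra with Quantum Side Information}
\label{sec:side}

We return to conditional entropies. To keep their rates finite the registers $A_i$ will now be short, and $E$ will be large.

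\subsection{Short Classical Registers}

\begin{definition}
A family of Hermitian matrices $(a_X)_{X\subseteq[m]}$ is \emph{elementary} if there are intervals $\mathcal{I}_j=\{X:X_j\subseteq X\subseteq X'_j\}$, $1\leq j\leq k$, with $X_j\neq\emptyset$ and $X_i\not\subseteq X'_j$ for $i\neq j$, such that the $a_X$ commute within each interval and $a_X=0$ outside the intervals.
\end{definition}

No relation is imposed between matrices in different intervals.

\begin{proposition}
\label{prop:array}
Let $(a_X)$ and $(b_X)$ be elementary families on $\cK$ and $\cK'$, and let $\phi\in\cK\otimes\cK'$ be a unit vector. There are constants $c_X$, and a source with classical registers $A_i$ of $O(n)$ bits and finite-dimensional $E$, whose limiting conditional entropy spectra are those of the model
\begin{equation}
h_X=a_X\otimes I+I\otimes b_X+c_X .
\end{equation}
\end{proposition}
\begin{IEEEproof}
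For the family $(a_X)$ we construct a channel $\mathcal{E}$ from $\cK$ to $A_1\cdots A_mE$. Let $V$ be its Stinespring isometry, and let $\tau^Y$ be the marginal of $\mathcal{E}(I)$ on $A_YE$. We shall find operators $\sigma^Y$ such that
\begin{equation}
\tau^Y\leq\sigma^Y,\qquad\Tr\,\sigma^Y=O(1),\qquad(\sigma^Y)^{-is/n}V=e^{isc_{n,Y}}Ve^{isa_Y}+O(1/n),
\label{eqn:goal}
\end{equation}
where the numbers $c_{n,Y}-\frac1n\log\dim E$ converge. This suffices. Indeed, apply the channels for the two families to the two halves of $\phi$, and merge corresponding output systems. As $|\phi\rangle\langle\phi|\leq I\otimes I$, the marginal $\rho_n^Y$ is dominated by the tensor product of the two operators $\sigma^Y$. Lemma \ref{lem:dominate} and (\ref{eqn:goal}) then give (\ref{eqn:criterion}).

\emph{The channel.} Let $q=\dim\cK$. For each $j$ choose a common eigenbasis $\{|b\rangle_j:b\in\mathbb{Z}_q\}$ of the $a_X$ with $X\in\mathcal{I}_j$, with eigenvalues $a_X(b)$. Fix $T>\max_X\|a_X\|$ and put
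\begin{equation*}
\ell_X(b)=\Big\lceil\frac{n(a_X(b)+2T|X|)}{\log2}\Big\rceil,\qquad L=\Big\lceil\frac{n(2m+1)T}{\log2}\Big\rceil,\qquad N=2^L .
\end{equation*}
Then $0\leq\ell_X(b)\leq L$, and $\ell_X(b)$ is nondecreasing in $X$ within an interval. For $x\in\mathbb{Z}_2^L$ let $w_X(x,b)\in\mathbb{Z}_q\times\mathbb{Z}_2^L$ consist of $b$ and the first $\ell_X(b)$ bits of $x$, padded with zeros.

The system $E$ is an array of copies of $\cK$, indexed by $(\mathbb{Z}_2^L)^k$. Choose a position $p=(p_1,\dots,p_k)$ uniformly, and place the input there. Line $j$ consists of the positions that agree with $p$ outside coordinate $j$. For each $x\neq p_j$, prepare the site of line $j$ with coordinate $x$ in the state $|b_{j,x}\rangle_j$, where the $b_{j,x}$ are independent and uniform. Different lines meet only at $p$, so these instructions do not conflict. All remaining sites are maximally mixed.

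For $X\in\mathcal{I}_j$, share the checksum
\begin{equation*}
K_X=\sum_{x\neq p_j}w_X(x,b_{j,x})
\end{equation*}
among the $A_i$ with $i\in X$. Give $p_j$ to every $A_i$ with $i\notin X'_j$. Thus $A_Y$ holds $K_X$ exactly when $X\subseteq Y$, and holds $p_j$ exactly when $Y\not\subseteq X'_j$. It also holds duplicates and independent uniform noise. We omit these, as they only multiply the nonzero eigenvalues by fixed powers of $q$ and $N$.

\emph{Sets outside the intervals.} If $A_Y$ holds no checksum, then $E$ is maximally mixed in $\tau^Y$, and independent of the known coordinates. If $A_Y$ holds all of $p$, then the block of $\tau^Y$ for each value of $A_Y$ is $\kappa=qN^{-k}/\dim E$ times a projection, namely the projection onto the contents of the lines that match the known checksums. In both cases $\tau^Y$ is a multiple of a projection and has trace $q$. Also $Y$ lies in no interval, so $a_Y=0$, and (\ref{eqn:goal}) holds with $\sigma^Y=\tau^Y$.

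\emph{Sets in an interval.} In the remaining case $X_i\subseteq Y\subseteq X'_j$ for some $i$ and $j$, so $i=j$ and $Y\in\mathcal{I}_j$. Then $A_Y$ holds all coordinates except $p_j$, and the checksums $K_X$ with $X_j\subseteq X\subseteq Y$. Collect these checksums into a tuple $K$, and the corresponding functions into a tuple $w$. The value $w(x,b)$ is equivalent to $b$ together with the first $\ell_Y(b)$ bits of $x$.

Since $A_Y$ identifies line $j$, we can define an observable on $A_YE$ by reading the whole line in the basis $|\cdot\rangle_j$, with results $(b_x)$, and forming
\begin{equation*}
\Delta=\sum_xw(x,b_x)-K .
\end{equation*}
The checksums match the hypothesis $p_j=x$ exactly when $w(x,b_x)=\Delta$. Hence
\begin{equation*}
\tau^Y=\kappa\,\#\{x:w(x,b_x)=\Delta\}\ \leq\ \kappa\,\#\{(x,b):w(x,b)=\Delta\}=:\sigma^Y .
\end{equation*}
Summing first over $K$ gives $\Tr\,\sigma^Y=\kappa N^{k-1}(\dim E)Nq=q^2$. On the input $|b\rangle_j$ we have $\Delta=w(p_j,b)$, so $V|b\rangle_j$ is an eigenvector of $\sigma^Y$ with eigenvalue $\kappa N2^{-\ell_Y(b)}$. This proves (\ref{eqn:goal}).

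In all cases $e^{nc_{n,Y}}/\dim E$ is a product of fixed powers of $q$, $N$ and $e^{nT}$, which gives the required convergence.
\end{IEEEproof}

\subsection{Bell Experiments}

Consider sources on $A_1\cdots A_kB_1\cdots B_lE$, and the $kl$ conditional entropies
\begin{equation}
S(A_{[k]\setminus\{i\}}B_j\,|\,A_iE),\qquad1\leq i\leq k,\quad1\leq j\leq l .
\label{eqn:family}
\end{equation}

\begin{definition}
A \emph{Bell array} is the array of distributions of $I\otimes b_j-a_i\otimes I$ in a unit vector of $\cK\otimes\cK'$, where $a_1,\dots,a_k$ and $b_1,\dots,b_l$ are observables on finite-dimensional spaces $\cK$ and $\cK'$.
\end{definition}

For a classical source, the information densities of (\ref{eqn:family}) are differences $b_j-a_i$ of jointly distributed variables, and so have a local hidden variable description.

\begin{theorem}
\label{thm:bell}
An array $(\mu_{ij})$ of probability measures on $\mathbb{R}$ is the array of limiting spectra of (\ref{eqn:family}), for some source of unrestricted finite dimensions, if and only if it is a weak limit of Bell arrays. A Bell array itself is attained with all the $A_i$ and $B_j$ of $O(n)$ qubits.
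\end{theorem}
\begin{IEEEproof}
Given a source, purify $\rho_n$ with a system $R$. Let $a_i$ be $-\frac1n\log$ of the marginal on $A_iE$, and let $b_j$ be $-\frac1n\log$ of the marginal on $B_{[l]\setminus\{j\}}R$, both taken to be zero on kernels. The $a_i$ act on $A_{[k]}E$, and the $b_j$ on $B_{[l]}R$. By the Schmidt decomposition, $e^{isb_j}$ acts on $\psi_n$ as the power $-is/n$ of the marginal on $A_{[k]}B_jE$. So for each $n$ the left hand side of (\ref{eqn:criterion}) is the characteristic function of $b_j-a_i$. This proves necessity.

Conversely, take a Bell array. Assign $a_i$ to the set $\{A_i\}$ and $b_j$ to the set $\{A_1,\dots,A_k,B_j\}$. These are two elementary families whose intervals are single sets. Proposition \ref{prop:array} gives the distributions of $(b_j+\beta_j)-(a_i+\alpha_i)$ for some constants $\alpha_i,\beta_j$.

Adjoining a maximally mixed system of dimension $\lceil e^{nt}\rceil$ to a register adds $t$ to the constant of every set containing that register. If the new system is instead maximally entangled with a new part of $E$, it subtracts $t$. We cancel the $\alpha_i$ in this way using the $A_i$, and then the resulting $\beta_j$ using the $B_j$.

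Finally, let Bell arrays indexed by $r$ converge weakly to $(\mu_{ij})$, and let $\rho_n^{(r)}$ attain them. Weak convergence is metrizable, so $\rho_n^{(r(n))}$ attains $(\mu_{ij})$ if $r(n)\to\infty$ slowly enough.
\end{IEEEproof}

In the 3-colouring game of a graph, two players receive equal or adjacent vertices, and must answer with equal or different colours respectively. It is undecidable whether the supremum of their winning probability over finite-dimensional quantum strategies is $1$. This consequence of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{ji20} is proved in \cite{harris23,culf24}.

\begin{corollary}
There is no algorithm which, given $k=l$ and sets $\Sigma_{ij}\subseteq\{0,\pm1,\pm2\}$, decides whether some source of unrestricted finite dimensions has limiting spectra for (\ref{eqn:family}) with $\mu_{ij}(\Sigma_{ij})=1$ for all $i,j$.
\end{corollary}
\begin{IEEEproof}
Given a graph on $[k]$, let $\Sigma_{ii}=\{0\}$, let $\Sigma_{ij}=\{\pm1,\pm2\}$ on edges, and let $\Sigma_{ij}=\{0,\pm1,\pm2\}$ otherwise. If strategies with colours $0,1,2$ win with probability tending to $1$, then a subsequence of their Bell arrays converges to an array with these supports. Conversely, suppose that Bell arrays converge to such an array. Let the players convert their outcomes $a,b$ to the colours $\lfloor a+u\rfloor$ and $\lfloor b+u\rfloor$ modulo $3$, with a common uniform $u\in[0,1]$. They win with probability tending to $1$. Now apply Theorem \ref{thm:bell}.
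\end{IEEEproof}

\section{Chain Rules}

In this section all spectral conditional entropy rates are assumed to be finite. Two subsets of $[m]$ are \emph{comparable} if one contains the other, and we abbreviate $\{1,2\}$ to $12$, and so on. Put $d(X,X)=0$ and, for $X\subset Y$,
\begin{equation}
d(X,Y)=\oS(A_{Y\setminus X}|A_XE),\qquad d(Y,X)=-\uS(A_{Y\setminus X}|A_XE).
\end{equation}
For a model, $d(u,v)$ likewise denotes the top of the support of the distribution of $h_v-h_u$.

\begin{definition}
A \emph{chain rule} is a linear inequality $\sum\lambda_{uv}d(u,v)\geq0$, with the sum over comparable pairs, whose left hand side vanishes whenever $d(u,v)=c_v-c_u$ for some numbers $c_u$. A \emph{path rule} is a chain rule
\begin{equation}
d(u_0,u_r)\leq d(u_0,u_1)+\dots+d(u_{r-1},u_r),
\end{equation}
in which all the pairs that appear are comparable. A \emph{three-term rule} is a path rule with $r=2$.
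\end{definition}

Chain rules thus reduce to formal identities between entropies in the memoryless case. For trivial $E$, the six orderings of $\emptyset\subset\{B\}\subset\{A,B\}$ give the six chain rules for conditional entropy in \cite{bowen06}. The degenerate case $u_0=u_2$ gives $\uS\leq\oS$. Inequality (\ref{eqn:hexagon}), with $A,B,C=A_1,A_2,A_3$, is the rule for the path
\begin{equation}
1,\ 13,\ 3,\ 23,\ 2,\ 12 .
\label{eqn:path}
\end{equation}
When all systems are classical every path rule holds, because the information densities along the path add up to the one between its ends.

\subsection{Valid Rules}

\begin{proposition}
\label{prop:valid}
A path rule that holds for all models with finite $d$ holds for all sources with finite rates. In particular, the three-term rules hold.
\end{proposition}
\begin{IEEEproof}
Let $\gamma<d(u_0,u_r)$. Finite rates make all the spectra tight. So there is a subsequence along which they all converge, and by the definition of the rates we can choose it so that the model given by Theorem \ref{thm:obs} has $d(u_0,u_r)\geq\gamma$. Every value of $d$ for this model is finite, and at most the corresponding value for the source. Hence $\gamma\leq\sum_id(u_{i-1},u_i)$ for the source. In a three-term rule the three observables commute, so it holds as it does classically.
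\end{IEEEproof}

\begin{proposition}
\label{prop:five}
Every source on $A_1\cdots A_5E$ with finite rates obeys
\begin{equation}
\oS(A_4|A_1A_2A_3E)+\uS(A_2A_3|A_1E)+\uS(A_1A_5|A_2E)\leq\oS(A_2A_5|A_1E)+\oS(A_1A_3A_4|A_2E).
\end{equation}
This rule is not a nonnegative combination of three-term rules.
\end{proposition}
\begin{IEEEproof}
This is the rule for the path $(u_0,\dots,u_4)=(123,1,125,2,1234)$. Take a model, and add constants to its observables so that $d(u_{i-1},u_i)=0$ for each $i$. Fix $t$ and let $P_i=\{h_{u_i}\leq t\}$, so that $P_{i-1}(I-P_i)\phi=0$. Put $\xi=P_0(I-P_4)\phi$.

Both $P_1$ and $P_3$ commute with $P_0$ and $P_4$. Hence $P_1\xi=\xi$ and $P_3\xi=0$. But $(I-P_2)\phi$ lies in the kernel of $P_1$, and $P_2\phi$ lies in the range of $P_3$. Both vectors are therefore orthogonal to $\xi$, and $\|\xi\|^2=\langle\xi,\phi\rangle=0$. As $t$ is arbitrary, $d(u_0,u_4)\leq0$, and Proposition \ref{prop:valid} applies.

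Now let $d$ be $0$ on the diagonal and on the four directed steps of the path, and $1$ on all other comparable pairs. The ends of two consecutive steps are never comparable, so $d$ obeys every three-term rule. It violates the rule just proved.
\end{IEEEproof}

\subsection{All Chain Rules for Three Systems}

We need a form of Hardy's paradox with many outcomes.

\begin{lemma}
\label{lem:hardy}
For each integer $r\geq1$ there are a bipartite unit vector, observables $a,a'$ on its first factor and observables $b,b'$ on its second, all with eigenvalues $0,\dots,r$, such that
\begin{enumerate}
\item each of $a-b'$, $b'-a'$ and $a'-b$ lies in $\{0,1\}$ with probability one;
\item $a\leq b+2$ with probability one, and $(a,b)=(0,r)$ has positive probability.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $M$ be the matrix indexed by $0,\dots,r$ with ones on the diagonal and the superdiagonal. The matrices $M^TM$ and $MM^T$ are tridiagonal and positive definite. Cholesky factorization, taken from the last index and from the first respectively, gives invertible lower bidiagonal matrices $M_1,M_2$ with $M_1^TM_1=M^TM$ and $M_2M_2^T=MM^T$. Then $O_1=M_1M^{-1}$ and $O_2=M^{-1}M_2$ are orthogonal.

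Take the vector proportional to $\sum_{x,y}M_{xy}|x\rangle|y\rangle$. Let $a'$ and $b'$ measure the index in the standard basis. Let $a$ measure it in the basis of rows of $O_1$, and $b$ in the basis of columns of $O_2$. The amplitudes for the pairs $(a,b')$, $(a',b')$ and $(a',b)$ are proportional to $M_1$, $M$ and $M_2$, which proves the first claim. The amplitudes for $(a,b)$ are proportional to $M_1M^{-1}M_2$. Since $M^{-1}$ is upper triangular, the $(x,y)$ entry vanishes for $x>y+2$. The $(0,r)$ entry is $(-1)^r(M_1)_{00}(M_2)_{rr}\neq0$.
\end{IEEEproof}

For $m=3$, call $\emptyset$ and $123$ the \emph{poles}. They are comparable with every set. The comparable pairs among the other six sets are the edges of the hexagon (\ref{eqn:path}). We place the observables of Lemma \ref{lem:hardy} on it as follows:
\begin{equation}
z_1=a,\qquad z_{13}=z_3=b',\qquad z_{23}=a',\qquad z_2=z_{12}=b .
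\label{eqn:levels}
\end{equation}
Suppose that each $h_u$ on the hexagon is a function of $z_u$, and that $h_u$ is constant at the poles. Then Proposition \ref{prop:array} realizes this model up to additive constants. The first family has the intervals $\{1\}$ and $\{23\}$, and the second has $\{2,12\}$ and $\{3,13\}$.

\begin{theorem}
\label{thm:complete}
For a chain rule on $A_1A_2A_3E$ the following are equivalent.
\begin{enumerate}
\item It holds for every source with finite rates.
\item It holds for every such source in which the $A_i$ are classical strings of $O(n)$ bits, and $E$ is a quantum system of unrestricted finite dimension.
\item It is a nonnegative linear combination of three-term rules.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In view of Proposition \ref{prop:valid} we need only show that the second statement implies the third. Let $d$ be any real function on comparable pairs that vanishes on the diagonal and obeys the three-term rules, and let $\epsilon>0$. We construct a source of the stated kind whose rates $d'$ satisfy
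\begin{equation}
d(u,v)\leq d'(u,v)-(c_v-c_u)\leq d(u,v)+\epsilon
\label{eqn:approx}
\end{equation}
for some constants $c_u$. A chain rule is unaffected by the constants, so on letting $\epsilon\to0$ it holds for $d$. Farkas' lemma then gives the third statement.

We claim that for each ordered comparable pair $(u_0,v_0)$ there is a model, realizable up to constants by Proposition \ref{prop:array}, such that $h_v-h_u\leq d(u,v)+\epsilon$ with probability one for every comparable pair, and $h_{v_0}-h_{u_0}=d(u_0,v_0)$ with positive probability.

Call a real function $f$ on the subsets \emph{admissible} if $f(v)-f(u)\leq d(u,v)$ for all comparable pairs. Admissible functions are closed under maxima, minima, convex combinations and the addition of constants. If $o$ is a pole, the three-term rules show that $d(o,\cdot)$ and $-d(\cdot,o)$ are admissible. These two functions, viewed as one-dimensional models, prove the claim when $u_0$ or $v_0$ is a pole.

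Otherwise $(u_0,v_0)$ is an edge of the hexagon. With $o$ ranging over the poles, define the admissible functions
\begin{equation*}
f_0(u)=\max_o\big[d(u_0,o)-d(u,o)\big],\qquad f_+(u)=\min_o\big[d(u_0,o)+d(o,u)\big].
\end{equation*}
By the three-term rules both equal $d(u_0,o)$ at each pole $o$, and
\begin{equation*}
f_0(u_0)=0,\qquad f_0(v_0)\leq d(u_0,v_0)\leq f_+(v_0).
\end{equation*}
So some convex combination $f_1$ of $f_0$ and $f_+$ has $f_1(v_0)=d(u_0,v_0)$. Put $f_t=(1-t)f_0+tf_1$ for $0\leq t\leq1$. These functions are admissible and agree at the poles.

After relabelling the systems, $(u_0,v_0)$ is $(1,12)$ or $(12,1)$. Use the observables (\ref{eqn:levels}), replacing every $z_u$ by $r-z_u$ in the second case. Then $z_{u_0}\leq z_{v_0}+2$ with probability one, and $(z_{u_0},z_{v_0})=(0,r)$ has positive probability. Define
\begin{equation*}
h_u=f_{z_u/r}(u)\ \text{ on the hexagon},\qquad h_o=f_0(o)\ \text{ at the poles}.
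\end{equation*}
For a pair containing a pole, $h_v-h_u\leq d(u,v)$ by admissibility. On the five edges other than $\{u_0,v_0\}$ we have $|z_u-z_v|\leq1$, so the same bound holds, in both directions, up to $O(1/r)$.

On the remaining edge, $(x,y)=(z_{u_0}/r,z_{v_0}/r)$ lies within $2/r$ of the triangle $0\leq x\leq y\leq1$. The difference $f_y(v_0)-f_x(u_0)$ is affine in $(x,y)$. At $(0,0)$ and $(1,1)$ it lies in $[-d(v_0,u_0),d(u_0,v_0)]$, and at $(0,1)$ it equals $d(u_0,v_0)$. It therefore lies in this interval on the whole triangle. Taking $r$ large proves the claim.

Each of these finitely many models gives a source, with its own constants $c_X$. Giving all the $A_i$ with $i\in J$ a common independent uniform string of rate $t\geq0$ adds $t$ to $c_X$ whenever $X\cap J\neq\emptyset$. By M\"obius inversion the indicators of these events, for $J\neq\emptyset$, form a basis of the functions of $X$ modulo constants. We can thus raise each coordinate in this basis to its maximum over the sources, after which all of them have the same differences $c_v-c_u$.

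Finally take the uniform mixture of these sources, with the choice recorded in $E$. Its spectra are the averages of theirs, so its rates satisfy (\ref{eqn:approx}).
\end{IEEEproof}

\subsection{Failure of a Classical Rule}

Call $\oS-\uS$ the \emph{width} of a conditional entropy. Classically, the rules for the path (\ref{eqn:path}) and its reverse show that the width of $S(B|AE)$ is at most the sum of the widths of the other five entropies in (\ref{eqn:hexagon}). With quantum side information no multiple of that sum is enough.

\begin{corollary}
For every integer $r\geq1$ there is a source, with classical $A,B,C$ of $O(n)$ bits and finite-dimensional $E$, for which the left hand side of (\ref{eqn:hexagon}) exceeds the right by at least $r$. The width of $S(B|AE)$ is at least $r$, and the other five widths are at most $1$.
\end{corollary}
\begin{IEEEproof}
Take $h_u=z_u$ on the hexagon. In this model $d\leq0$ on each step of (\ref{eqn:path}), and each step has width at most $1$, whereas $d(1,12)=r$. The mean of $b-a$ is the sum of the means along the path, and so is at most $0$. The width of $b-a$ is therefore at least $r$. The constants of Proposition \ref{prop:array} affect neither the rule nor the widths.
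\end{IEEEproof}

The array in Proposition \ref{prop:array} has exponentially many sites. For a single violation a stabilizer code can take its place.

\begin{proposition}
Inequality (\ref{eqn:hexagon}) fails for a source with classical $A,B,C$ of $O(n)$ bits and $E$ of $O(n^2)$ qubits.
\end{proposition}
\begin{IEEEproof}
We give a smaller channel satisfying (\ref{eqn:goal}) when $\cK$ is a qubit, $k=2$, and $a_X$ equals $|1\rangle\langle1|$ on $\mathcal{I}_1$ and $|-\rangle\langle-|$ on $\mathcal{I}_2$. Let $L=\lceil n/\log2\rceil$, and let $E$ have $L^2$ qubits. Choose $p_1,p_2\in\mathbb{F}_2^L\setminus\{0\}$ and $K_1,K_2\in\mathbb{F}_2^L$ independently and uniformly. Distribute the $p_j$ as before, and share $K_j$ among the registers in $X_j$. For $t\in\mathbb{F}_2^L$ define the Pauli operators
\begin{equation*}
\mathsf{Z}_t=(-1)^{K_1\cdot t}\,\mathsf{Z}^{p_2\otimes t},\qquad\mathsf{X}_t=(-1)^{K_2\cdot t}\,\mathsf{X}^{t\otimes p_1}.
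\end{equation*}
Here $\mathsf{Z}_t$ and $\mathsf{X}_{t'}$ anticommute exactly when $t\cdot p_1=t'\cdot p_2=1$. The $\mathsf{Z}_t$ with $t\cdot p_1=0$ and the $\mathsf{X}_{t'}$ with $t'\cdot p_2=0$ generate a stabilizer group. On its code space the remaining $\mathsf{Z}_t$ and $\mathsf{X}_{t'}$ act as the operators $\mathsf{Z}$ and $\mathsf{X}$ of one logical qubit. Place the input in this qubit, and make the other logical qubits maximally mixed.

On the input $I$ the output is proportional to the code projection, and averaging over an unknown $K_j$ removes the corresponding stabilizer conditions. So $\tau^Y$ is again a multiple of a projection if $A_Y$ holds neither $K_j$, or holds both $p_j$. Otherwise $Y$ lies in an interval, say $\mathcal{I}_1$, and $A_Y$ holds just $p_2$ and $K_1$. Define the observable $\Delta$ on $A_YE$ by $\mathsf{Z}_t=(-1)^{t\cdot\Delta}$. Then $\tau^Y$ is proportional to
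\begin{equation*}
\#\{p_1\neq0:\Delta\in\{0,p_1\}\},
\end{equation*}
which is $2^L-1$ for $\Delta=0$ and $1$ otherwise. On the input $|b\rangle$ we have $\Delta=bp_1$. The interval $\mathcal{I}_2$ is the same with $\mathsf{X}$ in place of $\mathsf{Z}$. Hence (\ref{eqn:goal}) holds with $\sigma^Y=\tau^Y$. The constants converge as before, since $e^{nc_{n,Y}}/\dim E$ is a product of fixed powers of $2$, $2^L$ and $2^L-1$.

Now use (\ref{eqn:levels}) with $a'=b'=|1\rangle\langle1|$, $a=b=|-\rangle\langle-|$ and Hardy's state $(|00\rangle+|01\rangle-|11\rangle)/\sqrt3$. Each of $b'\leq a$, $a'\leq b'$ and $b\leq a'$ holds with probability one, while $(a,b)=(0,1)$ has probability $1/12$. So (\ref{eqn:hexagon}) fails by at least $1$.
\end{IEEEproof}

\section{Discussion}

The information densities of a quantum source become observables in the limit. They commute along any chain of subsystems, which accounts for the three-term rules of \cite{bowen06}. When the dimensions are unrestricted they need not commute otherwise. For three systems with quantum side information of unrestricted dimension, the three-term rules are then all the chain rules there are, although they are not all the classical ones.

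Three questions remain. We do not know the full list of chain rules for four or more systems, and Proposition \ref{prop:five} shows that it is larger for five. The models in Theorem \ref{thm:obs} may be infinite-dimensional while those in Theorem \ref{thm:universal} are not, and we have an exact description of the spectra only for the family (\ref{eqn:family}). Finally, we do not know whether the entropy observables can fail to commute when every system, including $E$, consists of $O(n)$ qubits.

\end{document}
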